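# A Direct Proof of Soundness and Completeness for Partial-Order Planning with Concurrent Interacting Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The POMP algorithm of Boutilier and Brafman builds partially ordered plans for agents whose simultaneous actions interact. Its completeness was originally argued by translating the problem into a single-agent one, simulating a single-agent planner, and invoking that planner's completeness. We give a short proof of soundness and completeness that needs none of these steps. It covers action schemata, conditional effects, and concurrent actions that destroy one another's preconditions. Soundness has two provisos, neither of which can be dropped. The domain must exclude contradictory simultaneous effects, as the original paper requires, and threats postponed because of unbound variables must be settled before a plan is returned, a step the original pseudocode omits. Completeness needs neither proviso.

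## 1. Introduction

When several agents act at once, what one of them achieves can depend on what the others do. Boutilier and Brafman (2001) describe such interactions by attaching to each STRIPS operator a list of actions that must, or must not, accompany it. Their main theorem is that POMP, their partial-order planner for this language, is sound and complete. That is, every linearization of a returned plan achieves the goal, and a plan can be returned whenever some sequence of joint actions achieves the goal.

Their completeness argument constructs a single-agent problem whose actions are selected joint actions, and argues that it has a solution whenever the original problem does. It then shows that POMP can imitate the planner POP on the new problem, and appeals to the completeness of POP (Penberthy & Weld, 1992). The construction and the imitation are each done twice, the second time to admit actions that destroy one another's preconditions. Conditional effects are left to the reader.

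In this paper we work with the given solution itself. Whenever POMP asks which action supplies a literal, which action accompanies another, or how two actions are ordered, we look up the answer in that solution. No action of the solution is copied into the plan twice, so the process ends. There is never a need to decide which groups of actions have to be simultaneous, which is the delicate part of the original argument.

The underlying ideas come from single-agent planning. Justifying a literal by a producer and the absence of an intervening destroyer goes back at least to Chapman (1987) and McAllester and Rosenblitt (1991). Steering a nondeterministic planner by a known solution is also standard (e.g., Penberthy & Weld, 1992), and our invariant is a joint-action version of the *candidates* of a partial plan in Kambhampati, Knoblock, and Yang (1995). We treat concurrency constraints as one more kind of precondition, as do Kovacs (2012) and Furelos-Blanco and Jonsson (2019). The latter authors prove a compilation to classical planning sound and complete, but their theorems do not concern POMP, for which we know of no proof besides the original. Our contribution is to show that these ideas suffice for POMP with no reduction at all.

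Section 2 fixes the representation and Section 3 states the algorithm. Section 4 gives an example, which also exposes a gap in the original reduction. Section 5 contains the whole proof, which uses no outside results, and Section 6 concludes.

## 2. Representing Actions and Plans

We use the language of Boutilier and Brafman, in notation that treats all kinds of conditions alike.

### 2.1 Actions and Their Conditions

A problem has $n$ agents, finitely many predicates, typed objects and operators, an initial state, and a goal consisting of ground literals. An *operator* has finitely many variables, one of which names its agent. Giving them values yields an *action*. A *joint action* assigns to each agent one of its actions or a no-op.

A *condition* of an operator is one of the following:

- a literal, which refers to the current state;
- an equality or inequality between variables or constants;
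- an action schema $\alpha$, saying that some element of the current joint action is an instance of $\alpha$, or its negation $\neg\alpha$, saying that none is.

The arguments of $\alpha$ may include the operator's variables and variables local to $\alpha$. Any equalities and inequalities restricting its instances count as part of $\alpha$. No-ops are instances of no schema. In the original language a positive schema must be matched by *another* agent's action, and we write this inequality of agents into the schema. Thus the negation of any condition is again a condition.

Each operator has a finite set of conditions called its *requirements*, comprising its precondition list and its concurrent action list. It also has finitely many *effects* $C \triangleright q$, where $q$ is a literal and the *antecedent* $C$ is a finite set of conditions. An ordinary effect has $C=\emptyset$, and a *when* clause gives one effect for each literal in its consequent.

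### 2.2 The Semantics of Joint Actions

Let $S=J_1,\dots,J_K$ be any sequence of joint actions. Each action in $J_k$ other than a no-op is an *occurrence* at time $k$. We add two fictitious occurrences. At time $0$, $A_0$ has no requirements, and its ordinary effects are all the literals, positive and negative, that are true initially. At time $K+1$, $A_\infty$ has the goal literals as requirements and has no effects.

Let $s_1$ be the initial state. Conditions at time $k$ are evaluated in $s_k$ and $J_k$. An effect $C\triangleright q$ of an occurrence *produces* $q$ if all of $C$ holds. We obtain $s_{k+1}$ from $s_k$ by deleting the atoms whose negations are produced at time $k$ and then adding the atoms produced at time $k$. These states are defined whether or not $S$ is executable, and they plainly have the following property.

**Persistence** If $q$ is produced at time $i<k$, and $\neg q$ is produced at no time in $[i,k)$, then $q$ is true in $s_k$.

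**Definition** A *conflict* is the production of a literal and its negation at the same time. The sequence $S$ is a *solution* if all requirements of all its occurrences hold and it has no conflict. A problem is *well specified* if no sequence whose requirements all hold has a conflict.

Boutilier and Brafman (2001, Section 2.3) make the author of the domain responsible for excluding conflicts, by means of nonconcurrency conditions or conditional effects. Problems that follow this convention are well specified.

### 2.3 Plans and Their Linearizations

A *plan* consists of a set of *steps*, a set $O$ of ordering constraints on them, and a set $B$ of equalities and inequalities on their variables. The steps are $A_0$, $A_\infty$, and copies of operators with fresh variables. In $O$, the constraint $b=c$ means that steps $b$ and $c$ are simultaneous.

**Definition** A *matching* of a plan into a sequence $S$ sends the steps to distinct occurrences: $A_0$ and $A_\infty$ to themselves, and every other step to an instance of its operator. It thereby gives each step $c$ a time $\tau(c)$ and each variable a value, and these must satisfy $O$ and $B$. If every occurrence is matched, $S$ is an *$n$-linearization* of the plan.

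## 3. Planning with POMP

Along with the plan, POMP records *causal links* $p\xrightarrow{q}c$, meaning that step $p$ is to supply literal $q$ to step $c$. It also records the conditions it has undertaken to make true. To *post* a condition at a step is to put it in $B$ if it is an equality or inequality, among the nonconcurrency constraints if it is a negated schema, and on the *agenda* otherwise. Posting the same condition at the same step again does nothing.

Creating a step $c$ adds $A_0<c<A_\infty$ to $O$ and posts the requirements of $c$. The initial plan has just the steps $A_0<A_\infty$, with the goal posted at $A_\infty$.

**Definition** An effect $C\triangleright r$ of a step $t$ is a *possible threat* to a link $p\xrightarrow{q}c$ if

- $O\cup\{p\le t<c\}$ is consistent,
- no member of $C$ has its negation posted at $t$, and
- $r=\neg q$ under some assignment satisfying $B$.

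A step $t$ is a *possible threat* to a condition $\neg\alpha$ posted at $c$ if $O\cup\{t=c\}$ is consistent and $t$ is an instance of $\alpha$ under some assignment satisfying $B$. A possible threat of either kind is *definite* if "some assignment" can be replaced by "every assignment."

> While the agenda is nonempty or there is a possible threat, apply one of the following rules. Then return the plan.
>
> 1. **Action Selection:** Remove from the agenda a literal $q$ posted at $c$. *Choose* an old or new step $p$ and an effect $C\triangleright r$ of $p$. Add $p<c$ to $O$, unify $r$ with $q$ in $B$, record the link $p\xrightarrow{q}c$, and post the members of $C$ at $p$.
> 2. **Concurrent Action Selection:** Remove from the agenda a schema $\alpha$ posted at $c$. *Choose* an old or new step $b$. Add $b=c$ to $O$, and add to $B$ the constraints that make $b$ an instance of $\alpha$.
> 3. **Causal Link Protection:** Given an effect $C\triangleright r$ of $t$ that is a definite threat to $p\xrightarrow{q}c$, *choose* to add $t<p$ (demotion), to add $t\ge c$ (weak promotion), or to post at $t$ the negation of a member of $C$ (confrontation).
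> 4. **Nonconcurrency Enforcement:** Given a definite threat $t$ to $\neg\alpha$ at $c$, *choose* to add $t<c$ or $t>c$.
> 5. **Binding:** If no other rule applies, take a variable whose value $B$ does not determine, *choose* a value for it, and record this in $B$.

Figure 1: The POMP algorithm as a set of rules

The algorithm appears in Figure 1, where *choose* marks a nondeterministic choice. POMP also does some *bookkeeping*. It fails when its constraints are inconsistent or no agent is free, it gives distinct simultaneous steps distinct agents, and it strengthens $t\ge c$ to $t>c$ when no agent could perform $t$ alongside $c$. We need only one fact about these operations: *bookkeeping rejects only plans that have no $n$-linearization, and adds only constraints that hold in every $n$-linearization.*

One call of the original pseudocode (Boutilier & Brafman, 2001, Figure 6) applies Rule 1 once and then exhausts Rules 2, 3 and 4 in turn.[^1] That pseudocode has no conditional effects, so Rules 3 and 4 add only orderings, which create no threats. Hence it returns just when Rules 1–4 no longer apply. The handling of antecedents in Rules 1 and 3 is the extension described in prose at the end of their Section 3.

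Rule 5 is not in the original pseudocode. Following Weld (1994), POMP ignores a threat until it is definite, and this presupposes that the relevant variables are eventually bound. Suppose the only operator has no requirements and has effects $G$ and $\neg P(x)$, where $x$ ranges over two objects $u,v$. With initial state $\{P(u)\}$ and goal $\{G,P(u)\}$, Rules 1–4 finish with $x$ unbound, and the linearization with $x=u$ fails. Rule 5 acts only when the original would return a plan containing such an unsettled threat.

Soundness likewise fails if the problem is not well specified. Take two agents, one action with effects $G,R$, another with effects $H,\neg R$, and the goal $\{G,H\}$. POMP leaves the two actions unordered, although performing them together causes a conflict.

[^1]: We correct two evident misprints in its Concurrent Action Selection step. The step to be inserted is $A_{conc}$, and it is made simultaneous with $A_{add}$ rather than $A_{need}$. The worked example in that paper proceeds in this way.

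## 4. An Example with Three Agents

Three agents must cross a bridge that collapses once it has been used. The only operator, $\mathit{Cross}(x)$, requires $\mathit{Intact}$ and has the effects $\mathit{Across}(x)$ and $\neg\mathit{Intact}$. Initially only $\mathit{Intact}$ holds, and the goal is that all three agents be across. In every solution they cross together.

Let such a solution guide POMP. Rule 1 creates a crossing step $c_i$ for each agent $i$, and then links $A_0\xrightarrow{\mathit{Intact}}c_i$. Each other step $c_j$ threatens this link. Since $c_j$ and $c_i$ are simultaneous in the solution, we choose weak promotion, $c_j\ge c_i$. Together these constraints force all three steps to be simultaneous, although we only ever compared two steps at a time.

The original reduction misses this solution. In the absence of concurrency requirements, its single-agent problem contains the individual actions and the *minimal* sets of actions in which each member destroys a precondition of another. Here those sets are the pairs of crossings. The triple is excluded, so the single-agent problem is unsolvable, and the equivalence claimed in that proof fails as stated. Our example is adapted from Furelos-Blanco and Jonsson (2019), who discuss collapsing bridges and use three agents in a boat to raise the same objection to another compilation based on minimal joint actions.

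## 5. Soundness and Completeness of POMP

**Theorem** *The following hold however POMP selects the next rule, agenda item, threat or variable to work on.*

*(a) If the problem is well specified, every $n$-linearization of a returned plan is a solution.*

*(b) If $S$ is a solution, some sequence of choices returns a plan. Moreover, that plan has an $n$-linearization obtained from $S$ by replacing zero or more actions with no-ops.*

**Proof of (a).** Fix an $n$-linearization of a returned plan, and identify its occurrences with the steps. The agenda is empty and there are no possible threats. We show by induction on $\tau(c)$ that every condition posted at a step $c$ holds.

An equality or inequality holds because it is in $B$. A schema $\alpha$ holds because Rule 2 supplied a simultaneous instance. A condition $\neg\alpha$ holds because an instance of $\alpha$ at time $\tau(c)$ would be a possible threat.

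For a literal $q$, Rule 1 supplied a link $p\xrightarrow{q}c$ with $\tau(p)<\tau(c)$. The antecedent of the chosen effect was posted at $p$, so it holds by induction, and $q$ is produced at time $\tau(p)$. Suppose an effect $C\triangleright r$ of a step $t$ produces $\neg q$ at a time in $[\tau(p),\tau(c))$. Every member of $C$ holds, and by induction so does everything posted at $t$. Hence no member of $C$ has its negation posted at $t$. The times and values of the linearization then show that this effect is a possible threat, a contradiction. By persistence, $q$ holds at $c$.

All requirements, including the goal, were posted, so all of them hold. Since the problem is well specified, there is no conflict. ∎

**Proof of (b).** We maintain a matching of the current plan into $S$ such that

1. every posted condition holds in $S$ at the occurrence matched with its step; and
2. for every link $p\xrightarrow{q}c$, the sequence $S$ produces $\neg q$ at no time in $[\tau(p),\tau(c))$.

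The initial plan has such a matching, because $S$ achieves the goal. Whenever we have one, replacing the unmatched occurrences with no-ops gives an $n$-linearization with the same times and values. So bookkeeping neither rejects the plan nor disturbs the matching.

To *use* an occurrence of $S$ is to choose the step matched with it, first creating and matching a new step if there is none. This preserves the invariant, since all requirements hold in $S$. Each rule now has a choice that preserves the invariant.

- *Rule 1.* Let $i$ be the last time before $\tau(c)$ at which $S$ produces $q$ or $\neg q$. It exists because $A_0$ produces one of them. As $S$ has no conflict, just one of the two is produced at time $i$, and it persists until $\tau(c)$. By (1), it is $q$. Use an occurrence and an effect that produce $q$ at time $i$. The antecedent holds in $S$, and the new link satisfies (2).
- *Rule 2.* By (1), some occurrence at time $\tau(c)$ is an instance of $\alpha$. Use it.
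- *Rule 3.* Demote if $\tau(t)<\tau(p)$, and weakly promote if $\tau(t)\ge\tau(c)$. Otherwise, by (2), the effect does not produce $\neg q$ in $S$. Yet $r=\neg q$ there, as the threat is definite. So some member of $C$ is false in $S$, and we post its negation.
- *Rule 4.* As the threat is definite, $t$ is an instance of $\alpha$ in $S$. By (1), $\tau(t)\ne\tau(c)$. Add whichever ordering is true in $S$.
- *Rule 5.* Give the variable its value in $S$.

It remains to see that this run returns. It never has more steps than $S$ has occurrences. Only finitely many conditions can be posted at each step, and each is posted at most once, so Rules 1 and 2 are applied finitely often and there are finitely many links. Each application of Rule 3 or 4 permanently removes one of finitely many threats, and each application of Rule 5 fixes one of finitely many variables. The run is therefore finite. Nor can it get stuck: an agenda item or a definite threat enables one of Rules 1–4, and a threat that is possible but not definite leaves a variable for Rule 5. So a plan is returned, and its matching gives the stated $n$-linearization. ∎

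The same proof covers the algorithm without Rule 5, which returns as soon as Rules 1–4 no longer apply. Part (b) is unchanged, since the run can only return sooner. Part (a) holds for every output with no possible threat. In particular it holds whenever all variables end up bound, since every possible threat is then definite.

## 6. Concluding Remarks

Actions that destroy one another's preconditions needed no separate treatment. They are accounted for by the half-open interval $[\tau(p),\tau(c))$: an action simultaneous with the producer of a literal can spoil it, while one simultaneous with the consumer cannot. Demotion and weak promotion are exactly the two ways of lying outside this interval.

The proof also gives a little more than the original statement. Every choice has finitely many options, so breadth-first search finds a plan whenever a solution exists, without backtracking over the order of the agenda. In a well-specified problem, part (a) shows that the thinned sequence in part (b) is itself a solution. Taking $S$ to be optimal, we see that the linearizations of POMP's possible outputs include a solution with the fewest joint actions, and also one with the fewest individual actions.
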